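# Sharp maximal inequalities for radial epiderivatives of quasiconvex functions, and the volume of Ekeland points

Claude

*Autonomous unpublished manuscript*

**Abstract**

Radial epiderivatives characterize global optimality, but they involve all the values of the function. We determine how large they can be under quasiconvexity. Firstly, for a continuous quasiconvex function on $\mathbb R^n$ with gradient in $L^p$, $1<p<\infty$, the $L^p$ norm of the slope defined by the upper radial epiderivative is at most $p/(p-1)$ times that of the gradient. The constant is the best possible in every dimension and for every norm. For $p>k$, a class containing the sums of $k$ continuous quasiconvex functions has best constant $p/(p-k)$. Under a convex constraint, a boundary term is added. Secondly, for bounded quasiconvex functions whose proper sublevel sets are bounded, we prove a sharp Steiner-type inequality for the lower radial epiderivative. It bounds the volume of the approximate minimizers which are not Ekeland points. Finally, every quasiconvex $f:\mathbb R^n\to[0,1]$ satisfies $|f(y)-f(x)|\le Cn^{1/4}\delta^{-1}|y-x|$ for all $y$, unless $x$ lies in a set of Gaussian measure at most $\delta$. The order $n^{1/4}$ is optimal.

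**Key words** Quasiconvexity; Radial epiderivative; Maximal inequality; Ekeland's variational principle; Mixed volumes.

**Mathematics subject classification** 90C26; 26B25; 42B25; 52A39

## 1 Introduction

A gradient cannot, in general, tell whether a point is globally optimal. The radial epiderivatives introduced in [9] can, because they use difference quotients of every length. Flores-Bazán, Flores-Bazán and Vera [10] obtained from them optimality conditions for real-valued problems, and they also studied the reduction of quasiconvex maximization to the boundary of the feasible set. Those conditions hold without quasiconvexity, and the epiderivatives in them may be infinite. We ask what quasiconvexity itself says about these global objects. We show that it bounds them by the gradient, or by the size of the sublevel sets, and we find the best constants.

For a nondecreasing function of one variable, the upper radial epiderivative is the one-sided maximal function of the derivative. The answer is then given by the Hardy–Littlewood theorem [11] and Riesz's rising sun lemma [18]. In $\mathbb R^n$, Morrey's estimate [8] and the maximal theorem give an $L^p$ bound for arbitrary functions, but only for $p>n$. We prove that under quasiconvexity the one-dimensional theorem holds in every dimension, with the same constant (Theorem 3.4). The inequality behind it contains the sharp Hardy inequalities for convex domains [14] and, when $p>n$, for arbitrary domains [2]; see also [4] for intermediate codimensions. Those results measure the distance to one level set, whereas here the supremum over all levels stands inside the integral.

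Concerning minimization, Ekeland's principle [7] provides one approximate minimizer at which the lower radial epiderivative is at least $-\lambda\|\cdot\|$. For general functions there may be only finitely many. For bounded quasiconvex functions, Crouzeix's differentiability theorem [6], see also [17], implies that both epiderivatives are finite almost everywhere, but it gives no estimate. We obtain a sharp estimate for Lebesgue measure (Theorem 4.3), and one of optimal order for Gaussian measure (Theorem 5.2). For functions with two values these reduce to Steiner's formula and to Ball's theorem [3], respectively. To our knowledge, Theorems 3.4, 4.3 and 5.2 are new for $n\ge2$.

Section 2 collects the definitions and tools. Section 3 deals with maximization: its first subsection gives a quantitative reduction to the boundary, and the second one derives the sharp constants. Section 4 treats minimization and Ekeland points. Section 5 estimates both epiderivatives under the Gaussian measure.

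## 2 Definitions and preliminary results

Throughout, $\|\cdot\|$ is any norm on $\mathbb R^n$, with open unit ball $B$, dual norm $\|\cdot\|_*$ and distance $d(x,A)$. The Lebesgue measure of $E$ is $|E|$, and $\|\nabla f\|_p$ is the $L^p$ norm of $\|\nabla f\|_*$, where $p<\infty$. A *flat* is an affine subspace. A function $f$ is *quasiconvex* if all the sets $\hat S_t(f)\doteq\{f<t\}$ are convex.

For $x\in f^{-1}(\mathbb R)$, the upper and lower radial epiderivatives [9, 10] are
$$\overline D^R_ef(x;u)\doteq\limsup_{u'\to u}\ \sup_{t>0}\frac{f(x+tu')-f(x)}t,\qquad \underline D^R_ef(x;u)\doteq-\overline D^R_e(-f)(x;u).$$

**Definition 2.1.** *For $K\subseteq\mathbb R^n$ set*
$$\overline M_Kf(x)\doteq\sup_{y\in K\setminus\{x\}}\frac{(f(y)-f(x))^+}{\|y-x\|},$$
*with $\sup\emptyset=0$. The upper and lower radial slopes of $f$ are $\overline Mf\doteq\overline M_{\mathbb R^n}f$ and $\underline Mf\doteq\overline M(-f)$.*

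Thus $\overline Mf(x)$ is the least $c\ge0$ such that $\overline D^R_ef(x;\cdot)\le c\|\cdot\|$, and $\underline Mf(x)$ is the least $c\ge0$ such that $\underline D^R_ef(x;\cdot)\ge-c\|\cdot\|$. The latter is called the global slope in [1]. For $x\in K$, the number $\overline M_Kf(x)$ corresponds to extending $f$ by $-\infty$ outside $K$. It vanishes exactly when $x\in\operatorname{argmax}_Kf$.

**Definition 2.2.** *Let $K$ be closed and convex with $\operatorname{int}K\ne\emptyset$, and let $1\le k\le n$. A continuous $f:K\to\mathbb R$ is of order $k$ if every $y\in\operatorname{int}K$ minimizes $f$ on $A\cap K$ for some flat $A\ni y$ of codimension $k$.*

A function of order $k$ is also of every higher order.

**Proposition 2.3.** *A continuous $f:K\to\mathbb R$ is of order $k$ in each of the following cases:*

(a) *$f=\Psi(f_1,\dots,f_k)$, where the $f_i$ are continuous and quasiconvex on $K$, and $\Psi$ is nondecreasing in each variable;*

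(b) *$f$ depends only on $k$ linear forms, which is always so if $k=n$;*

(c) *$f$ is the maximum of finitely many functions of order $k$.*

*Proof.* (a): The set $\{f_i<f_i(y)\}\cap\operatorname{int}K$ is open and convex, so some hyperplane $H_i\ni y$ misses it. By continuity, $f_i\ge f_i(y)$ on $H_i\cap K$. Take $A\subseteq\bigcap_iH_i$.

(b): Take a flat on which the forms are constant.

(c): Take the flat of a function attaining the maximum at $y$. □

For $\lambda>0$ we use the envelopes
$$f^\lambda(x)\doteq\sup_y\{f(y)-\lambda\|y-x\|\},\qquad f_\lambda(x)\doteq\inf_y\{f(y)+\lambda\|y-x\|\}.$$
They are $\lambda$-Lipschitz when finite, they lie between $\inf f$ and $\sup f$, and
$$\{\overline Mf>\lambda\}=\{f^\lambda>f\},\qquad\{\underline Mf>\lambda\}=\{f_\lambda<f\}.$$
If $f$ is quasiconvex then so is $f^\lambda$, being the supremum of the functions $f(\cdot+z)-\lambda\|z\|$. This may fail for $f_\lambda$. With $\alpha\doteq\inf f$, its sublevel sets are the unions
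$$\hat S_t(f_\lambda)=\bigcup_{\alpha<s<t}\Big(\hat S_s(f)+\frac{t-s}{\lambda}B\Big),\tag{1}$$
where $s$ may be restricted to any dense subset of $]\alpha,t[$.

**Lemma 2.4.** *Let $f:\mathbb R^n\to\mathbb R$ be bounded and quasiconvex. Then $\|\nabla f^\lambda\|_*=\lambda$ a.e. on $\{\overline Mf>\lambda\}$, and $\|\nabla f_\lambda\|_*=\lambda$ a.e. on $\{\underline Mf>\lambda\}$.*

*Proof.* The function $f$ is continuous outside the null set $\bigcup_{t\in\mathbb Q}\partial\hat S_t(f)$. Suppose that $f$ is continuous at $x$, that $f_\lambda$ is differentiable at $x$, and that $f_\lambda(x)<f(x)$. A minimizing sequence for $f_\lambda(x)$ is bounded and has a cluster point $y\ne x$. Hence $f_\lambda(z)\le f_\lambda(x)-\lambda\|z-x\|$ for $z\in[x,y]$, which gives $\|\nabla f_\lambda(x)\|_*=\lambda$. The same argument applies to $f^\lambda$. □

Let $P(E)\doteq\int_{\partial^*E}\|\nu_E\|_*\,d\mathcal H^{n-1}$ be the perimeter associated with the norm. We need the following standard facts; see [13] for perimeters and [19, Chapter 5] for mixed volumes.

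- (P1) $P$ is lower semicontinuous under $L^1$ convergence, and $\int\|\nabla g\|_*=\int_{\mathbb R}P(\{g<t\})\,dt$ for Lipschitz $g$.
- (P2) $P(E\cup F)+P(E\cap F)\le P(E)+P(F)$.
- (P3) If $C$ is convex, $E$ is bounded and $C\subseteq E$, then $P(C)\le P(E)$.
- (P4) If $C\neq\emptyset$ is bounded and convex, then $P(C+rB)=\frac{d}{dr}|C+rB|$ for $r>0$. This is a polynomial in $r$ whose coefficients are nonnegative and nondecreasing in $C$.

## 3 Maximization and the upper radial epiderivative

### 3.1 A quantitative reduction to the boundary

We begin with an inequality for arbitrary functions, in which single points are replaced by flats. Let $K$ be closed and convex with nonempty interior, let $f:K\to\mathbb R$ be continuous, and let $1\le k\le n$.

Call $(A,t)$ *admissible* if $A$ is a flat of codimension $k$ meeting $\operatorname{int}K$, and $f\ge t$ on $A\cap K$. On $\operatorname{int}K$ set
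$$q_{A,t}(x)\doteq\frac{(t-f(x))^+}{d(x,A\cap K)},\qquad a\doteq\overline M_{\partial K}f,\qquad b\doteq\max\Big\{a,\ \sup_{(A,t)}q_{A,t}\Big\}.$$
Here $q_{A,t}=0$ on $A$, and the supremum is taken over all admissible pairs.

**Theorem 3.1.** *Let $p>k$, and assume that $f$ has a weak gradient in $L^p(\operatorname{int}K)$. Then, with norms taken on $K$,*
$$\|b\|_p\le\frac p{p-k}\|\nabla f\|_p+\frac{p-1}{p-k}\|a\|_p.\tag{2}$$
*If $k=1$, one also has*
$$\|b\|_p^p\le\|a\|_p^p+\Big(\frac p{p-1}\Big)^p\|\nabla f\|_p^p,\tag{3}$$
$$\lambda\,|\{a\le\lambda<b\}|\le\int_{\{a\le\lambda<b\}}\|\nabla f\|_*\qquad\forall\,\lambda>0.\tag{4}$$

The proof splits $K$ into cells, as is customary for Hardy inequalities (compare [2]). Here the cells must change with $\lambda$.

*Proof.* Set $G\doteq\|\nabla f\|_*$, extended by zero outside $K$. Each $q_{A,t}$ is lower semicontinuous, so a countable subfamily has the same supremum. By monotone convergence we may replace $b$ by $\max\{a,q_1,\dots,q_N\}$, where $q_j\doteq q_{A_j,t_j}$.

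*Step 1: coordinates around a flat.* Let $A$ be a flat of codimension $k$, parallel to the subspace $L$. Let $\Theta$ be the unit sphere of the norm $d(\cdot,L)$ on a complement of $L$. For $\theta\in\Theta$, let $v(\theta)$ be the point of least Euclidean length among the minimizers of $\|\cdot\|$ on $\theta+L$. This is a Borel map, and $\|v\|=d(v,L)=1$.

Each $x\notin A$ is uniquely written as
$$x=z+rv(\theta),\qquad z\in A,\quad\theta\in\Theta,\quad r=d(x,A).$$
By Fubini's theorem and polar coordinates in the complement, $dx=r^{k-1}dr\,d\sigma(\theta)\,dz$ for a finite measure $\sigma$.

Mollifying $f$ and using this formula, one sees that, along almost every ray, $f$ is locally absolutely continuous in $\operatorname{int}K$ for $r>0$, with $|\partial_rf|\le G$. Moreover, $\int G^pr^{k-1}dr<\infty$ on almost every ray. Since $p>k$, Hölder's inequality shows that $G$ is integrable up to $r=0$.

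*Step 2: the relevant rays avoid the boundary.* Fix $\lambda>0$ and set
$$h(x)\doteq\sup_{y\in\partial K}\{f(y)-\lambda\|y-x\|\},\qquad\varphi_j(x)\doteq t_j-\lambda\,d(x,A_j\cap K).$$
These functions are $\lambda$-Lipschitz, except that $h$ may be identically $\pm\infty$. We have $a>\lambda$ exactly where $h>f$, and $q_j>\lambda$ exactly where $\varphi_j>f$.

Write $x\in\operatorname{int}K\setminus A_j$ as $z+rv$ in the coordinates around $A_j$. We claim that
$$\varphi_j(x)>h(x)\ \Longrightarrow\ z\in\operatorname{int}K\ \text{ and }\ d(x,A_j\cap K)=r.\tag{5}$$
Indeed, let $y$ be a point of $A_j\cap K$ nearest to $x$. Every point of $[y,z]$ belongs to $A_j$ and lies within distance $\|y-x\|$ of $x$. If one of them belonged to $\partial K$, we would get $h(x)\ge\varphi_j(x)$. Hence $[y,z]\subseteq\operatorname{int}K$, and (5) follows.

*Step 3: an inequality at level $\lambda$.* Consider the disjoint cells
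$$D_j\doteq\{x\in\operatorname{int}K\setminus A_j:\ \varphi_j>h,\ \ \varphi_j>\varphi_i\ \ \forall\, i<j,\ \ \varphi_j\ge\varphi_i\ \ \forall\, i>j\}.$$
Since $f\ge\varphi_j$ on $A_j\cap K$, the set $E_\lambda\doteq\{a\le\lambda<b\}$ is the union of the sets $D_j\cap\{h\le f<\varphi_j\}$.

Let $z+Rv\in D_j$. By (5), $\varphi_j(z+rv)=t_j-\lambda r$ on $[0,R]$. So $\varphi_j$ increases towards $z$ at rate $\lambda$, and none of its competitors increases faster. Therefore $z+rv\in D_j$ for all $r\in\,]0,R]$.

On almost every such ray, the function
$$w(r)\doteq t_j-\lambda r-\max\{f,h\}(z+rv)$$
is absolutely continuous on $[0,R]$, and $w(0)\le0$. From $\int_0^R(r^{k-1}w^+)'\,dr\ge0$ we obtain
$$\int_{\{w>0\}}(-w')\,r^{k-1}dr\le(k-1)\int_{\{w>0\}}\frac wr\,r^{k-1}dr.$$
Almost everywhere, $-w'\ge\lambda-G$ where $f\ge h$, and $-w'\ge0$ where $f<h$. In addition, $w/r\le q_j-\lambda\le b-\lambda$. Thus
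$$\lambda\int_0^R\mathbf 1_{E_\lambda}\,r^{k-1}dr\le\int_0^R\big[\mathbf 1_{E_\lambda}G+(k-1)(b-\lambda)^+\big]r^{k-1}dr.$$
Let $R$ increase to the end of the ray in $D_j$, integrate over the rays, and sum over $j$. This gives
$$\lambda|E_\lambda|\le\int_{E_\lambda}G+(k-1)\int_K(b-\lambda)^+.\tag{6}$$
For $k=1$, this is (4).

*Step 4: integration in $\lambda$.* We may assume $a\in L^p$. We first check that $b\in L^p$. If $q_j(x)>a(x)$, apply (5) with $\lambda$ between these two numbers, to get
$$q_j(x)\le\frac{f(z)-f(x)}r\le\frac1r\int_0^rG(z+sv)\,ds.$$
By Hardy's inequality with weight $r^{k-1}$ [12, Theorem 330], the right-hand side belongs to $L^p$. Since $N$ is finite, $b\in L^p$.

Now multiply (6) by $p(p-1)\lambda^{p-2}$ and integrate over $]0,\infty[$:
$$(p-1)\int(b^p-a^p)\le p\int G\,(b^{p-1}-a^{p-1})+(k-1)\int b^p.\tag{7}$$
Since $a\le b$, Hölder's inequality yields
$$(p-k)\|b\|_p^p\le\big(p\|G\|_p+(p-1)\|a\|_p\big)\|b\|_p^{p-1},$$
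which is (2). If $k=1$, insert $b^{p-1}-a^{p-1}\le(b^p-a^p)^{(p-1)/p}$ in (7). Hölder's inequality then gives (3). □

**Remark 3.2.** Let $\Omega\ne\mathbb R^n$ be an open set whose complement is a union of flats of codimension $k$, and let $u\in C^1_c(\Omega)$. Taking $K=\mathbb R^n$ and $f=-|u|$, and keeping only the pairs with $t=0$, we obtain
$$\|u/d(\cdot,\partial\Omega)\|_{L^p(\Omega)}\le\frac p{p-k}\|\nabla u\|_p.$$
The cases $k=1$ and $k=n$ give the Hardy inequalities of [14] and [2].

**Example 3.3.** *The boundary term cannot be omitted, even for convex functions.* Take $K=[0,1]^n$, $k=1<p<n$ and $f(x)=(1-\delta^{-1}\sum_ix_i)^+$. Then $\|\nabla f\|_p\to0$ as $\delta\downarrow0$, whereas $b(x)\ge1/\|x\|$ wherever $f(x)=0$.

### 3.2 Sharp bounds for the radial slope

The first main theorem follows.

**Theorem 3.4.** *Let $K$ be closed and convex with nonempty interior, and let $1\le k\le n$ and $p>k$. Let $f:K\to\mathbb R$ be of order $k$, with weak gradient in $L^p$. Then:*

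(a) *Theorem 3.1 holds with $b=\overline M_Kf$. In particular, if $f$ is continuous and quasiconvex and $p>1$,*
$$\|\overline M_Kf\|_p^p\le\|\overline M_{\partial K}f\|_p^p+\Big(\frac p{p-1}\Big)^p\|\nabla f\|_p^p.$$

(b) *If $K=\mathbb R^n$, then*
$$\|\overline Mf\|_p\le\frac p{p-k}\|\nabla f\|_p.$$

(c) *The constant in* (b) *is the best possible for all such $n,k,p$ and every norm. For $k=1$, it is the best possible already among quasiconvex functions.*

*Proof.* (a), (b): Let $(A,t)$ be admissible. A point of $A\cap K$ nearest to $x$ has value at least $t$, so $b\le\overline M_Kf$. Conversely, each $y\in\operatorname{int}K$ lies on a flat $A$ for which $(A,f(y))$ is admissible, and $d(x,A\cap K)\le\|y-x\|$. The points of $\partial K$ are accounted for by $a$. Hence $b=\overline M_Kf$.

(c): Let $\rho$ be the distance to a subspace of codimension $k$. If $k=1$, take instead the distance to a half-space bounded by that subspace. For $1-k/p<s<1$ set
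$$f(x)\doteq-\min\{\rho(x)^s,(1-\|x\|)^+\}.$$
This function is of order $k$ by Proposition 2.3, and it is quasiconvex if $k=1$.

On $\Omega_s\doteq\{0<\rho^s<1-\|x\|\}$ we have $\overline Mf\ge\rho^{s-1}$ and $\|\nabla f\|_*=s\rho^{s-1}$ a.e. Elsewhere, $\|\nabla f\|_*\le\mathbf 1_B$ a.e. The integral $I_s\doteq\int_{\Omega_s}\rho^{(s-1)p}$ is finite and tends to $+\infty$ as $s\downarrow1-k/p$. Consequently,
$$\frac{\|\overline Mf\|_p^p}{\|\nabla f\|_p^p}\ge\frac{I_s}{s^pI_s+|B|}\longrightarrow\Big(\frac p{p-k}\Big)^p.\qquad\square$$

By Proposition 2.3, part (b) applies to any sum of $k$ continuous quasiconvex functions. The bound depends neither on $n$ nor on the gradients of the separate summands.

We also obtain a Lipschitz truncation which preserves quasiconvexity and does not increase the energy.

**Corollary 3.5.** *Let $f:\mathbb R^n\to\mathbb R$ be continuous and quasiconvex, with $\nabla f\in L^p$ and $p>1$. For every $\lambda>0$, the function $f^\lambda$ is quasiconvex and $\lambda$-Lipschitz, and*
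$$\lambda^p|\{f^\lambda\ne f\}|\le\int_{\{f^\lambda\ne f\}}\|\nabla f\|_*^p,\qquad\|\nabla f^\lambda\|_p\le\|\nabla f\|_p.$$

*Proof.* The set $\{f^\lambda\ne f\}=\{\overline Mf>\lambda\}$ has finite measure by Theorem 3.4, so $f^\lambda$ is finite. The first inequality follows from (4) and Hölder's inequality. It implies the second, since the two gradients agree a.e. on $\{f^\lambda=f\}$. □

## 4 Minimization and the volume of Ekeland points

Every continuous function is of order $n$. So Theorem 3.4, applied to $-f$, gives
$$\|\underline Mf\|_p\le\frac p{p-n}\|\nabla f\|_p\qquad(p>n).$$
Quasiconvexity does not improve this bound.

**Example 4.1.** The function $f(x)=\min\{\|x\|,1\}^s$ is quasiconvex. For $\max\{0,1-n/p\}<s<1$, its gradient belongs to $L^p$, and $\underline Mf\ge s^{-1}\|\nabla f\|_*$ a.e. Hence the constant $p/(p-n)$ is sharp, and no constant works for $p\le n$.

The gradient thus fails to detect narrow wells. They are detected by the other mixed volumes of the sublevel sets, whose integrals over the levels were studied in [5, 15]. The difficulty is that the sets (1) need not be convex. The next lemma overcomes it.

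**Lemma 4.2.** *Let $C_1\subseteq\dots\subseteq C_N$ be nonempty bounded convex sets, and let $r_1\ge\dots\ge r_N>0$. Then*
$$P\Big(\bigcup_{i=1}^N(C_i+r_iB)\Big)\le P(C_N+r_NB)+\sum_{i=1}^{N-1}\big[P(C_i+r_iB)-P(C_i+r_{i+1}B)\big].$$

*Proof.* Set $U_i\doteq\bigcup_{j\le i}(C_j+r_jB)$. The intersection $U_i\cap(C_{i+1}+r_{i+1}B)$ contains the convex set $C_i+r_{i+1}B$. By (P2) and (P3),
$$P(U_{i+1})\le P(U_i)+P(C_{i+1}+r_{i+1}B)-P(C_i+r_{i+1}B).$$
Summing over $i$ gives the result. □

The second main theorem requires no continuity.

**Theorem 4.3.** *Let $f:\mathbb R^n\to\mathbb R$ be bounded and quasiconvex, with $\alpha\doteq\inf f<\beta\doteq\sup f$. Assume that $\hat S_s(f)$ is bounded for every $s<\beta$. Then, for all $\lambda>0$:*

(a) $\displaystyle\lambda\,|\{\underline Mf>\lambda\}|\le\int_\alpha^\beta P\Big(\hat S_s(f)+\frac{\beta-s}\lambda B\Big)\,ds$;

(b) *if $\hat S_\beta(f)$ is contained in a bounded convex set $K$, then*
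$$|\{\underline Mf>\lambda\}|\le\Big|K+\frac{\beta-\alpha}\lambda B\Big|-|K|;$$

(c) $\displaystyle\lambda\,|\{\overline Mf>\lambda\}|\le\int_\alpha^\beta P(\hat S_s(f))\,ds$.

*If $f=\alpha$ on a convex body $K$ and $f=\beta$ elsewhere, then* (a) *and* (b) *are equalities for every $\lambda$, and* (c) *becomes an equality as $\lambda\to\infty$.*

*Proof.* (a): Dividing $f$ by $\lambda$, we may assume $\lambda=1$. Let $\pi_s$ be the polynomial equal to $P(\hat S_s(f)+rB)$ for $r>0$.

Fix $t\in\,]\alpha,\beta[$ and a partition $\alpha=s_0<s_1<\dots<s_{N+1}=t$. Apply Lemma 4.2 with $C_i=\hat S_{s_i}(f)$ and $r_i=t-s_i$. The perimeter of the union is at most
$$\pi_{s_N}(0)+\sum_{i=1}^N\big[\pi_{s_i}(t-s_i)-\pi_{s_i}(t-s_{i+1})\big]=\pi_{s_N}(0)+\sum_{i=1}^N\int_{s_i}^{s_{i+1}}\pi'_{s_i}(t-s)\,ds.$$
By (P4), the coefficients of $\pi_s$ are nonnegative and nondecreasing in $s$. So the last expression is at most $\pi_t(0)+\int_\alpha^t\pi'_s(t-s)\,ds$.

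Along the dyadic partitions, the unions increase to the bounded set (1). Lower semicontinuity gives
$$P(\hat S_t(f_1))\le\pi_t(0)+\int_\alpha^t\pi'_s(t-s)\,ds.$$
By Lemma 2.4, the coarea formula and Fubini's theorem,
$$|\{\underline Mf>1\}|\le\int_\alpha^\beta P(\hat S_t(f_1))\,dt\le\int_\alpha^\beta\pi_t(0)\,dt+\int_\alpha^\beta\big[\pi_s(\beta-s)-\pi_s(0)\big]ds.$$
The right-hand side equals $\int_\alpha^\beta\pi_s(\beta-s)\,ds$, as required.

(b): Replace $\hat S_s(f)$ by $K$ in (a), and use (P4).

(c): The set $\hat S_s(f^\lambda)$ is convex and contained in $\hat S_s(f)$. Apply Lemma 2.4, (P1) and (P3).

For the function with two values, $\underline Mf=(\beta-\alpha)/d(\cdot,K)$ outside $K$, and $\overline Mf=(\beta-\alpha)/d(\cdot,\partial K)$ in $\operatorname{int}K$. This proves the last assertion. □

We say that $x$ is a *$\lambda$-Ekeland point* of $f$ if
$$f(y)\ge f(x)-\lambda\|y-x\|\qquad\forall\,y\in\mathbb R^n.$$

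**Corollary 4.4.** *Let $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be quasiconvex with finite infimum $\alpha$, and let $\varepsilon,\lambda>0$. Assume that $K\doteq\{f\le\alpha+\varepsilon\}$ is bounded and contains a ball of radius $r>0$. Then the points of $K$ which are not $\lambda$-Ekeland points form a set of measure at most*
$$\Big|K+\frac\varepsilon\lambda B\Big|-|K|\le\Big[\Big(1+\frac\varepsilon{\lambda r}\Big)^n-1\Big]|K|.$$
*In particular, for $0<\delta<1$, a uniformly distributed point of $K$ is a $\frac{2n\varepsilon}{\delta r}$-Ekeland point with probability at least $1-\delta$.*

*Proof.* The function $\min\{f,\alpha+\varepsilon\}$ is bounded and quasiconvex, and it has the same lower radial slope as $f$ on $K$. Apply Theorem 4.3(b) to it. After a translation, $rB\subseteq K$, so that $K+\rho B\subseteq(1+\rho/r)K$ for $\rho>0$. Finally, $(1+\frac\delta{2n})^n-1\le\delta$. □

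**Example 4.5.** *Quasiconvexity cannot be omitted.* Let $K$ be a convex body, and let $Z\subseteq K$ be a finite set with $K\subseteq Z+(\varepsilon/\lambda)B$. Set $f=0$ on $Z$, $f=\varepsilon$ on $K\setminus Z$, and $f=+\infty$ elsewhere. Then $f$ is lower semicontinuous, and its only $\lambda$-Ekeland points are those of $Z$.

## 5 Both epiderivatives under the Gaussian measure

We now allow unbounded sublevel sets. In this section the norm is the Euclidean one, denoted by $|\cdot|$. We write $\gamma$ for the standard Gaussian measure on any Euclidean space, and $c,C$ for positive absolute constants.

Fix $n\ge4$. On spaces of dimension $d\in\{n-2,n-1,n\}$ set
$$\tau(x)\doteq1+\frac{(n-|x|^2)^+}{\sqrt n},\qquad d\mu_m\doteq\tau^m\,d\gamma\quad(m=0,1,2).$$
Since $\int(n-|x|^2)^2d\gamma\le2n+4$, each $\mu_m$ has mass at most $C$.

The following lemma adapts the integral-geometric argument of Ball [3]. The weights allow us to apply it twice.

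**Lemma 5.1.** *Let $d\in\{n-1,n\}$ and $m\in\{0,1\}$, and let $u:\mathbb R^d\to\mathbb R$ be Lipschitz. Denote by $V_\theta u(y)$ the variation of $u$ on the line $y+\mathbb R\theta$. Then*
$$\int|\nabla u|\,d\mu_m\le Cn^{1/4}\,\mathbb E_\theta\int_{\theta^\perp}V_\theta u(y)\,d\mu_{m+1}(y),$$
*where $\theta$ is uniform on the unit sphere. If $u$ is also bounded and quasiconvex, then*
$$\int|\nabla u|\,d\mu_m\le Cn^{1/4}(\sup u-\inf u).\tag{8}$$

*Proof.* We first show that, for every $x$ and every unit vector $\nu$,
$$\mathbb E_\theta\big[|\theta\cdot\nu|\,e^{(\theta\cdot x)^2/2}\big]\ge c\,n^{-1/4}\tau(x)^{-1}.\tag{9}$$
Write $x=|x|\eta$ with $|\eta|=1$, and $\theta=s\eta+\sqrt{1-s^2}\,\xi$. Here $\xi$ is uniform on the unit sphere of $\eta^\perp$, and $s$ has density $c_d(1-s^2)^{(d-3)/2}$ with $c_d\ge c\sqrt n$.

Set $s_0\doteq\frac12n^{-1/4}\tau(x)^{-1/2}$, so that $\frac13n^{-1/2}\le s_0\le\frac12$. Let $s\in[s_0/2,s_0]$. By the symmetry of $\xi$,
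$$\mathbb E_\xi|\theta\cdot\nu|\ge\max\big\{s|\eta\cdot\nu|,\ \sqrt{1-s^2}\,\mathbb E_\xi|\xi\cdot\nu|\big\}\ge c\,n^{-1/2}.$$
Moreover, $\log(1-s^2)\ge-s^2-s^4$ gives
$$\frac{s^2|x|^2}2+\frac{d-3}2\log(1-s^2)\ge-\frac{s^2}2(n-|x|^2)^+-\frac{ns^4}2\ge-1.$$
These values of $s$ therefore contribute at least $cs_0$ to the expectation, which proves (9).

Apply (9) with $\nu=\nabla u/|\nabla u|$, and integrate along the lines $x=y+t\theta$, $y\in\theta^\perp$. The factor $e^{t^2/2}$ cancels the Gaussian weight along each line, and $\tau(x)\le\tau(y)$. The first assertion follows. A quasiconvex function has variation at most $2(\sup u-\inf u)$ on each line, which gives (8). □

**Theorem 5.2.** *There is an absolute constant $C$ such that, for every $n\ge1$, every quasiconvex $f:\mathbb R^n\to[0,1]$ and every $\lambda>0$,*
$$\gamma\{\overline Mf>\lambda\}+\gamma\{\underline Mf>\lambda\}\le\frac{Cn^{1/4}}\lambda.$$
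*Consequently, for $\delta>0$ and all $x$ outside a set of Gaussian measure at most $\delta$,*
$$|f(y)-f(x)|\le\frac{Cn^{1/4}}\delta\,|y-x|\qquad\forall\,y\in\mathbb R^n.$$
*The order $n^{1/4}$ is optimal for each of the two slopes.*

*Proof.* Adding dummy variables does not change the slopes, so we may assume $n\ge4$. The bound for $\overline Mf$ follows from Lemma 2.4 and from (8) applied to $f^\lambda$.

For $\underline Mf$, set $\kappa\doteq n^{1/4}/\lambda$. Fix a unit vector $\theta$ and a level $t\in\,]\inf f,1]$. For $y\in\theta^\perp$, let $N_t(y)$ be the number of components of $\hat S_t(f_\lambda)\cap(y+\mathbb R\theta)$. We claim that
$$\int_{\theta^\perp}N_t\,d\mu_1\le C(1+\kappa).\tag{10}$$

Consider first a finite subunion $\bigcup_{i=1}^N(C_i+r_iB)$ of (1). Here $C_1\subseteq\dots\subseteq C_N$ are convex, and $1/\lambda\ge r_1>\dots>r_N>0$. Let $D_i$ be the projection of $C_i$ on $\theta^\perp$, and set
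$$D_i(r)\doteq\{y\in\theta^\perp:\ d(y,D_i)<r\},\qquad D_0(r)\doteq\emptyset.$$
The line through $y$ meets $C_i+r_iB$ in an interval, which is nonempty exactly when $y\in D_i(r_i)$. If $y\in D_{i-1}(r_i)$, this interval meets the preceding one and creates no new component. So the number of components is at most the number of indices $i$ with $y\in D_i(r_i)\setminus D_{i-1}(r_i)$. Its integral with respect to $\mu_1$ is therefore at most
$$\mu_1(D_N(r_N))+\sum_{i=1}^{N-1}\mu_1\big(D_i(r_i)\setminus D_i(r_{i+1})\big).$$

The first term is at most $C$. For the others, apply (8) in $\theta^\perp$, with $m=1$, to the function $d(\cdot,D_i)$ truncated to $[r_{i+1},r_i]$. This bounds the $i$-th summand by $Cn^{1/4}(r_i-r_{i+1})$, so the total is at most $C(1+\kappa)$.

The number of components of an increasing union of open subsets of a line is at most the lower limit of their numbers of components. Fatou's lemma now gives (10).

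By the one-dimensional coarea formula, $V_\theta f_\lambda\le2\int_{\inf f}^1N_t\,dt$. Lemmas 2.4 and 5.1, together with (10), yield
$$\gamma\{\underline Mf>\lambda\}\le\frac1\lambda\int|\nabla f_\lambda|\,d\gamma\le C\kappa(1+\kappa).$$
This is the desired bound if $\kappa\le1$. If $\kappa>1$, the desired bound is trivial.

Finally, Nazarov [16] proved that, for all large $n$, some convex body $K\subseteq\mathbb R^n$ has Gaussian surface area at least $cn^{1/4}$. Take $f=0$ on $K$ and $f=1$ elsewhere. Then $\lambda\gamma\{\overline Mf>\lambda\}$ and $\lambda\gamma\{\underline Mf>\lambda\}$ both converge to that area as $\lambda\to\infty$. □

**Corollary 5.3.** *For every quasiconvex $f:\mathbb R^n\to[0,1]$ and every $\delta>0$, there is a quasiconvex function $g:\mathbb R^n\to[0,1]$, with Lipschitz constant at most $Cn^{1/4}/\delta$, such that $g\ge f$ and $\gamma\{g\ne f\}\le\delta$.*

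*Proof.* Take $g=f^\lambda$ with $\lambda=Cn^{1/4}/\delta$. □
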